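# Stabilization of nonlinear differential-algebraic equations by linearization: a classification without rank assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth nonlinear differential-algebraic equations with constant leading matrix near an equilibrium whose linearization is stabilizable and has no redundant equations. The index is arbitrary, and no Jacobian is assumed to have constant rank. We ask whether the closed-loop subspace of the linearization, which carries the terminal region in model predictive control, persists as a local invariant manifold. The answer is classified by Kronecker invariants. If the linearization forces at most one differentiated variable to vanish, the manifold always exists. Otherwise, if there is a free variable or the state is scalar, it exists for all nonlinearities outside a set of infinite codimension, but not for all nonlinearities. In the remaining case, there are finite jets beyond which even the full Taylor series does not decide its existence. For positive definite costs and compact constraints, the manifold and the Riccati solution of the linearization yield a predictive controller that drives every feasible initial state to the origin.

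## 1 Introduction

Network and multibody models are typically nonlinear differential-algebraic equations (DAEs), often of higher index (Riaza, 2008). Model predictive control (MPC) is attractive for such systems because it handles constraints directly. Its stability analysis commonly rests on a terminal region and a terminal cost (Mayne et al., 2000).

For ordinary differential equations (ODEs), both ingredients can be taken from the linearization. The linear-quadratic regulator stabilizes the nonlinear system locally, and a slightly enlarged Riccati value function serves as the terminal cost (Chen & Allgöwer, 1998).

For linear DAEs, Ilchmann et al. (2022) construct terminal ingredients without regularity or index assumptions. Their terminal region lies in the subspace of optimal trajectories. For nonlinear DAEs, the available stabilization, invariance and MPC results reduce the system to an ODE by means of index or constant rank conditions; see McClamroch (1990), Findeisen and Allgöwer (2000), Kunkel and Mehrmann (2001), Sjöberg et al. (2007), Berger (2016), and Chen and Respondek (2021). At higher index, an arbitrarily small quadratic term can destroy these conditions. The equilibrium then belongs to no regularity region in the sense of Lamour et al. (2013). Invariant manifolds at such equilibria were obtained by Beardmore and Laister (2002) for uncontrolled systems with a rank drop of one.

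In the present paper, we determine for which linearizations the terminal subspace survives smooth nonlinear terms. Three integers decide this: the state dimension $\hat n$, the number $\hat m$ of free variables, and the number $\nu$ of hidden states, that is, of differentiated variables which the linearization forces to vanish. For stabilizable linearizations without redundant equations, Theorem 4 gives the following table.

| Linearization | A local terminal manifold exists |
|---|---|
| $\nu\le1$ | for every nonlinearity |
| $\nu\ge2$, and $\hat m\ge1$ or $\hat n=1$ | outside a set of infinite codimension, but not always |
| $\nu\ge2$, $\hat m=0$, $\hat n\ge2$ | not even generically |

The obstruction is invisible in every power series expansion. The main step is to show that, generically, one free variable removes it, whatever the index and the number of hidden states. The required correction of the linear feedback vanishes to infinite order at the origin. Thus free variables, which are a source of difficulty in the linear theory, are what rescues the nonlinear one.

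Several classical ideas enter the proofs. The algebraic inversion of underdetermined differential operators is due to Gromov (1986, Sec. 2.3.8); see Coron (2007) for its use in control. Here the linear part is prescribed and the inverse degenerates at the equilibrium, so we combine it with the Nash–Moser theorem on spaces of flat functions. Our notion of genericity is that of Tougeron (1972). The obstruction is related to the slow passage through a Hopf bifurcation (Neishtadt, 1987).

The paper is organized as follows. Section 2 states the problem and the MPC scheme. Section 3 contains the classification, a finite-order existence criterion, and their proofs. Section 4 treats the closed loop, and Section 5 gives an example.

**Notation:** Smooth means $C^\infty$. A smooth map is *flat* if its Taylor series at the origin vanishes, and its *$r$-jet* is its Taylor polynomial of degree $r$ there. Dots denote time derivatives; primes and variable subscripts denote Jacobians. The maximal ideal of $\mathbb R[[\xi]]$ is $\mathfrak m$.

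## 2 Problem formulation: MPC for nonlinear DAEs

We consider
$$\tfrac{d}{dt}(Ex)=Ax+Bu+\varphi(x,u),\tag{1}$$
with $E,A\in\mathbb R^{\ell\times n}$ and $B\in\mathbb R^{\ell\times m}$. The *nonlinearity* $\varphi$ is smooth near the origin and satisfies $\varphi(0)=0$, $\varphi'(0)=0$. Fully implicit equations take this form once $\dot x$ is introduced as a new variable. A *solution* is a measurable function $w=(x,u)$, locally taking values in a compact subset of the domain of $\varphi$, such that $Ex$ is locally absolutely continuous and (1) holds almost everywhere.

Suppose that $[sE-A,-B]$ has full row rank for some $s$. Then its Kronecker form has no overdetermined block (see Berger & Trenn, 2012). Constant invertible transformations of the equations and of $w$ turn the linear part of (1) into
$$\dot\xi=\hat A\xi+\hat Bv,\qquad \tfrac d{dt}(N\eta)=\eta .$$
Here $\xi\in\mathbb R^{\hat n}$, $v\in\mathbb R^{\hat m}$, $\eta\in\mathbb R^{n_N}$, and $N$ is nilpotent. We call $\xi$ the *state* of the linearization and $v$ the *free variables*. The vector $Ex$ corresponds to $(\xi,N\eta)$, and
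$$\hat m=n+m-\ell,\qquad \nu:=\operatorname{rk}N=\operatorname{rk}E-\hat n .$$
We call $\nu$ the number of *hidden states*. As in Ilchmann et al. (2022), the controller assigns all free variables, whether they were originally labelled as inputs or as states.

**Assumption 1.** We have $\operatorname{rk}[sE-A,-B]=\ell$ for all $s\in\mathbb C$ with $\operatorname{Re}s\ge0$, and $\hat n\ge1$.

Under Assumption 1, $(\hat A,\hat B)$ is stabilizable. We fix any stabilizing linear feedback and absorb it into $v$, so that **$\hat A$ is Hurwitz from now on**. Put $z=(v,\eta)$, $B_1=[\hat B,0]$, $N_1=[0,N]$ and $I_1=[0,I]$. Then (1) reads
$$\dot\xi=\hat A\xi+B_1z+g(\xi,z),\qquad \tfrac d{dt}(N_1z)=I_1z+h(\xi,z),\tag{2}$$
where $(g,h)$ is the transformed nonlinearity, which we again denote by $\varphi$. The linear closed loop lives on the subspace $z=0$.

**Definition 2.** A *terminal manifold* is the graph of a $C^1$ map $Z$, defined near $0\in\mathbb R^{\hat n}$, with $Z(0)=0$, $Z'(0)=0$ and
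$$\mathcal F(Z):=N_1Z'X_Z-I_1Z-h(\cdot,Z)=0,\qquad X_Z(\xi):=\hat A\xi+B_1Z(\xi)+g(\xi,Z(\xi)).\tag{3}$$

Equation (3) says that every solution of $\dot\xi=X_Z(\xi)$ lifts to the solution $(\xi,Z(\xi))$ of (2). Since $X_Z'(0)=\hat A$, these solutions decay exponentially near the origin.

### 2.1 A stable linearization does not guarantee solutions

Let $\xi=\xi_1+i\xi_2$, $y$ and $p$ be complex variables, and consider the real quadratic DAE
$$\dot\xi=(-1+i)\xi,\qquad \dot y=p,\qquad 0=y+i\xi_1p-|\xi|^2.\tag{4}$$
Its linearization is regular, has index two, and is exponentially stable. Here $\hat n=\nu=2$ and $\hat m=0$.

After a time shift, every solution of length $2\pi$ with $\xi\ne0$ contains a piece $\xi(t)=-ice^{(-1+i)t}$, $0\le t\le\pi$, with $c\in\mathbb R\setminus\{0\}$. On this piece $\xi_1=ce^{-t}\sin t$. The continuous function $\sigma=y-|\xi|^2=-i\xi_1p$ vanishes at both ends and satisfies
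$$\dot\sigma=i\sigma/\xi_1+2c^2e^{-2t}.$$
Let $\theta$ be a primitive of $e^t/\sin t$ on $(0,\pi)$. Variation of constants gives
$$\Theta(1/c)=0,\qquad\text{where }\Theta(\lambda):=\int_0^\pi e^{-2t}e^{-i\lambda\theta(t)}\,dt .$$
Since $\theta$ grows only logarithmically at the endpoints, $\Theta$ is holomorphic in a strip around $\mathbb R$. Moreover $\Theta(0)>0$, so $\Theta$ has at most countably many real zeros.

Consequently, for $\xi(0)$ outside countably many spirals, (4) has no solution on $[0,2\pi]$, however $y(0)$ is chosen. In particular, it has no terminal manifold.

### 2.2 Model predictive control

Let $S>0$, and let $\mathbb W$ be a compact neighbourhood of the origin in the domain of $\varphi$. Solutions with values in $\mathbb W$ are called *admissible*. The terminal region $\mathbb X_{\rm f}\subseteq\operatorname{im}E$ will be the image of a piece of a terminal manifold. Since minimizers need not exist, we use the suboptimal scheme of Scokaert et al. (1999).

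**Algorithm.** Input: $0<\delta<T$, $S$, $\mathbb W$, $\mathbb X_{\rm f}$, $V_{\rm f}$. Set $k=0$.

1. Measure $(Ex)(k\delta)$.
2. Choose an admissible solution $\bar w=(\bar x,\bar u)$ on $[0,T]$ with this initial value and with $(E\bar x)(T)\in\mathbb X_{\rm f}$. Its cost
$$J_k=\int_0^T\bar w^\top S\bar w\,dt+V_{\rm f}((E\bar x)(T))$$
must not exceed that of the candidate described below.
3. Apply $\bar w$ on $[0,\delta)$, increase $k$ by one, and return to Step 1.

For $k\ge1$, the candidate is the previous prediction, shifted by $\delta$ and continued along the terminal manifold. For $k=0$, it is the trajectory on the manifold if $(Ex)(0)\in\mathbb X_{\rm f}$; otherwise no bound is imposed.

## 3 Construction of terminal ingredients

**Definition 3.** A property holds for *generic* $\varphi$ if there are algebraic sets $\Sigma_r$ in the spaces of $r$-jets of nonlinearities such that $\operatorname{codim}\Sigma_r\to\infty$ and the property holds whenever, for some $r$, the $r$-jet of $\varphi$ lies outside $\Sigma_r$.

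**Theorem 4.** *Let Assumption 1 hold, and fix the stabilizing linear feedback.*

1. *If $\nu\le1$, then every nonlinearity admits, for each finite $k$, a terminal manifold of class $C^k$.*
2. *If $\nu\ge2$, and $\hat m\ge1$ or $\hat n=1$, then a generic nonlinearity admits a smooth terminal manifold on which $v$ is a flat function of $\xi$. However, there is a flat nonlinearity that admits no terminal manifold.*
3. *If $\nu\ge2$, $\hat m=0$ and $\hat n\ge2$, then there is a $(2\nu+1)$-jet with the following property. Every formal series extending it is the Taylor series both of a nonlinearity with a smooth terminal manifold and of a nonlinearity with no terminal manifold.*

The proof is given in Sections 3.2 and 3.3. The extensions of a fixed jet form a set of finite codimension, so existence is not generic in case 3.

**Remark 5.** Overdetermined blocks have to be excluded. Suppose that one is present, and include its variables in $z$. In Kronecker coordinates, the pencil then has a polynomial left null vector $c(s)$ with one entry equal to $1$. Every solution satisfies $c(d/dt)^\top\varphi(w)=0$ in the sense of distributions. Apply this on a terminal manifold with $\xi(0)=\varrho\xi_*$, divide by $\varrho^2$, and let $\varrho\to0$. The quadratic part $\varphi_2$ must satisfy
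$$c(\hat A\xi\cdot\nabla)^\top\varphi_2(\xi,0)=0,$$
which is a nontrivial linear condition.

At the level of formal series, the three cases of Theorem 4 cannot be distinguished.

**Lemma 6.** *Equation (3) has a unique formal solution $\hat Z=(0,\hat H)$ without constant and linear terms. Its $r$-jet depends polynomially on the $r$-jet of $\varphi$. Moreover:*

*(a) If $Z^0$ is smooth with Taylor series $\hat Z$, then $\mathcal F(Z^0)$ is flat, and $Z^0$ defines a terminal manifold after $h$ is replaced by $h+\mathcal F(Z^0)$.*

*(b) Every $r$-jet extends to a polynomial nonlinearity for which $\hat Z$ is a polynomial. Adding $Y_1(\xi)(z-\hat Z(\xi))$ to $h$, with $Y_1=O(|\xi|^r)$, changes neither this jet nor $\hat Z$ nor $X_{\hat Z}$.*

*Proof.* The terms of degree $j$ in (3) prescribe $(N(\hat A\xi\cdot\nabla)-I)\hat H_j$ as a polynomial expression in $\hat H_2,\dots,\hat H_{j-1}$ and the $j$-jet of $\varphi$. The operator on the left is invertible because $N$ is nilpotent. Assertion (a) is immediate, and such a $Z^0$ exists by Borel's lemma. For (b), start with the jet itself, truncate $\hat Z$ at degree $r$, and add to $h$ the residual, which has order greater than $r$. The last claim follows from uniqueness. ∎

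The derivative of $\mathcal F$ at $Z$ is an ordinary differential operator along $X_Z$:
$$L_Z=N_1\partial-I_1-Y_Z,\qquad \partial=X_Z\cdot\nabla,\qquad Y_Z=h_z(\cdot,Z)-N_1Z'\,\bigl(B_1+g_z(\cdot,Z)\bigr).\tag{5}$$
For a matrix $Y$, put $M=I_1+Y$ and form the derivative array of the adjoint equation:
$$(b_0,\dots,b_\nu,N^\top b_{\nu+1})\longmapsto\Bigl(N_1^\top b_{j+1}+\sum_{i=0}^j\tbinom ji(\partial^{j-i}M)^\top b_i\Bigr)_{j=0,\dots,\nu}.\tag{6}$$
This is a linear map on $(\mathbb R^{n_N})^{\nu+1}\times\operatorname{im}N^\top$. If $\hat m\ge1$, its matrix has more rows than columns. Its maximal minors $\Delta_1,\Delta_2,\dots$ are polynomials in $Y,\partial Y,\dots,\partial^\nu Y$.

Let $\mathcal J\subseteq\mathbb R[[\xi]]$ be the ideal generated by all $\partial^j\Delta_i$, $j\ge0$, evaluated at $Y=Y_{\hat Z}$ and $\partial=X_{\hat Z}\cdot\nabla$.

**Theorem 7.** *Let Assumption 1 hold, with $\hat m\ge1$ and $\nu\ge1$. Suppose that $\mathcal J$ contains a series whose lowest-order homogeneous part is positive definite. Then there is a smooth terminal manifold whose map $Z$ has the Taylor series $\hat Z$.*

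When this hypothesis holds, it is certified by finitely many Taylor coefficients of $\varphi$. It may also be tested after any preliminary feedback $v\mapsto v+O(|\xi|^2)$, since such a feedback preserves the form (2).

### 3.1 Proof of Theorem 7

Treat the entries of $Y,\partial Y,\partial^2Y,\dots$ as indeterminates. Let $R$ be the ring of real rational functions in them whose denominators do not vanish at zero. This is a local ring with derivation $\partial$, and its maximal ideal $\mathfrak n$ satisfies $\partial\mathfrak n\subseteq\mathfrak n$. Let $R[\partial]$ be the ring of differential operators over $R$, and put $L=N_1\partial-I_1-Y$. Consider the ideal
$$\mathfrak b=\{e\in R\mid eI=L\Psi\text{ for some matrix }\Psi\text{ over }R[\partial]\}.$$

Cramer's rule inverts $L$ where a minor is nonzero. The next lemma carries the inversion across the zeros of the minors.

**Lemma 8.** *Some power of each $\partial^j\Delta_i$ belongs to $\mathfrak b$.*

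*Proof.* Let $L^*=-N_1^\top\partial-M^\top$ be the formal adjoint. Let $\mathcal C$ be the left $R[\partial]$-module generated by the entries of a column $b$, subject to $L^*b=0$. Taking adjoints shows that $e\in\mathfrak b$ if, and only if, $eb=0$. Applying Cramer's rule to (6) with $b_j=\partial^jb$ gives $\Delta_i\in\mathfrak b$.

It remains to show that the radical of $\mathfrak b$ is invariant under $\partial$. Let $f^kb=0$ and $\partial f\ne0$. Put $R'=R[1/\partial f]$ and $\mathcal C'=R'\otimes_R\mathcal C$. We must prove that $b=0$ in $\mathcal C'$. By the product rule, every element of $\mathcal C'$ is annihilated by some power of $f$.

*Step 1: the equation $La=c$ is solvable modulo $f^k$ for every column $c$ over $R'$.* Put
$$\Psi_0=-I_1^\top\sum_{j\ge0}(N\partial)^j .$$
Then $L\Psi_0=I-G$, where $G=Y\Psi_0$ has coefficients in $\mathfrak n$. Let $\bar R=R'/(f)$ and consider the ring homomorphism
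$$\mathcal T:R'\to\bar R[[t]],\qquad \mathcal T(e)=\sum_{j\ge0}(\partial^je\bmod f)\,\frac{t^j}{j!}.$$
It intertwines $\partial$ and $d/dt$. The series $\mathcal T(f)$ has zero constant term and an invertible linear coefficient. Hence, by induction on $j$, $\mathcal T$ induces isomorphisms $R'/(f^j)\to\bar R[t]/(t^j)$.

We seek a polynomial column $\bar a$ of degree less than $k$ with
$$(I-\mathcal T(G))\bar a\equiv\mathcal T(c)\pmod{t^k}.$$
This is a square linear system for the coefficients of $\bar a$. Its matrix is the image of a matrix over $R$ that is congruent to the identity modulo $\mathfrak n$, so it is invertible. Choose $a_0$ with $\mathcal T(a_0)\equiv\bar a$ modulo $t^{k+\operatorname{ord}G}$. Then $L\Psi_0a_0\equiv c\pmod{f^k}$.

*Step 2: $b=0$ in $\mathcal C'$.* Given $c$, choose $a$ as in Step 1. Since $f^kb=0$,
$$c^\top b=(La)^\top b=a^\top L^*b+\partial(a^\top N_1^\top b)\in\partial\mathcal C'.$$
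Suppose that some entry of $b$ is nonzero. Multiplying it by a suitable power of $f$, we obtain $e_0\ne0$ with $fe_0=0$. By the preceding identity, $e_0=\partial e_1$ for some $e_1\ne0$. Let $j\ge1$ be minimal with $f^je_1=0$. Then
$$0=\partial(f^je_1)=j(\partial f)f^{j-1}e_1 .$$
As $\partial f$ is invertible, this contradicts minimality. ∎

The last computation is the one behind Kashiwara's equivalence; see Hotta et al. (2008, Sec. 1.6).

We use the following form of the Nash–Moser theorem (Hamilton, 1982, Part III, Thm. 1.1.3). *Let $\mathcal P$ be a smooth tame map from an open subset of a tame Fréchet space to a tame Fréchet space. If its derivative has a smooth tame family of right inverses, then $\mathcal P$ is locally surjective.* We also use that nonlinear differential operators on compact manifolds are smooth tame, as are sums, products and compositions of smooth tame maps (ibid., Part II, Sec. 2).

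*Proof of Theorem 7.* Raise the series in the hypothesis to a sufficiently high power, apply Lemma 8, and truncate the coefficients. This yields elements $e_i\in\mathfrak b$, with $e_iI=L\Psi_i$, and polynomials $c_i(\xi)$ such that
$$\sum_ic_i\,e_i[Y_{\hat Z}]=\pi(\xi)+O(|\xi|^{\kappa+1}),\tag{7}$$
where $\pi$ is a positive definite form of degree $\kappa$. Brackets denote evaluation with the corresponding derivation from (5).

Let $Z^0$ be smooth with Taylor series $\hat Z$. We use polar coordinates on $\Omega=[0,\varrho]\times S^{\hat n-1}$, with $\varrho$ small. Let $\mathcal E$ be the space of smooth functions on $\Omega$ that vanish to infinite order on its boundary. This is a tame Fréchet space (Hamilton, 1982, Part II, Sec. 1.3). Its elements are smooth functions of $\xi$ that are flat at the origin.

Division by $|\xi|$ is a tame linear operator on $\mathcal E$: the quotient is the mean of the radial derivative along the ray. Hence the Cartesian derivatives are tame on $\mathcal E$ as well. It follows that
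$$\mathcal P(a)=\mathcal F(Z^0+a)-\mathcal F(Z^0)$$
is a smooth tame map from a neighbourhood of zero in $\mathcal E^{\hat m+n_N}$ to $\mathcal E^{n_N}$. Its derivative is $L_Z$, where $Z=Z^0+a$.

All $\partial^jY_Z$ vanish at $\xi=0$. Therefore the finitely many denominators in $e_i$ and $\Psi_i$ do not vanish on $\Omega$ when $\varrho$ and $a$ are small. Put
$$D_Z=\sum_ic_i\,e_i[Y_Z].$$
By (7), the function $|\xi|^{-\kappa}D_{Z^0}$ is smooth and positive on $\Omega$ for small $\varrho$. The map $a\mapsto D_Z-D_{Z^0}$ is smooth tame with values in $\mathcal E$, and it vanishes at $a=0$. Thus $|\xi|^{-\kappa}D_Z$ is positive for small $a$, and its reciprocal is a smooth tame function of $a$ with values in $C^\infty(\Omega)$. Consequently,
$$f\longmapsto\sum_i\Psi_i[Y_Z]\Bigl(\frac{c_i}{|\xi|^{-\kappa}D_Z}\cdot\frac{f}{|\xi|^{\kappa}}\Bigr)$$
is a smooth tame family of right inverses of $L_Z$. By the Nash–Moser theorem, the image of $\mathcal P$ contains a neighbourhood of zero.

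Let $\chi$ be a smooth cutoff that equals one near the origin. Since $\mathcal F(Z^0)$ is flat, $\chi(\xi/\varepsilon)\mathcal F(Z^0)$ tends to zero in $\mathcal E^{n_N}$ as $\varepsilon\to0$. For small $\varepsilon$ we can therefore solve
$$\mathcal P(a)=-\chi(\xi/\varepsilon)\mathcal F(Z^0).$$
Then $\mathcal F(Z^0+a)=0$ near the origin, and $a$ is flat. ∎

### 3.2 Proof of Theorem 4: existence

**At most one hidden state.** Set $v=0$. For $\nu=0$, solve $\eta+h=0$ by the implicit function theorem.

For $\nu=1$, write $\eta=(y,p,\tilde\eta)$, so that the second part of (2) becomes
$$\dot y=p+h_1,\qquad 0=y+h_2,\qquad 0=\tilde\eta+h_3 .$$
Introduce $q=p+h_1$. The implicit function theorem expresses $\eta$ as a smooth function of $(\xi,q)$ with linear part $(0,q,0)$. The DAE takes the form
$$\dot\xi=X(\xi,q),\qquad \dot y=q,\qquad y=H(\xi,q),$$
where $H$ and $X-\hat A\xi$ vanish to second order.

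The auxiliary vector field $(H_qX,\;q-H_\xi X)$ on the $(\xi,q)$-space has linear part $\operatorname{diag}(0,1)$. For each finite $k$, it has a local $C^k$ centre manifold $q=Q(\xi)$ with $Q(0)=0$ and $Q'(0)=0$ (Kelley, 1967). Invariance means
$$H_qQ'X=Q-H_\xi X .$$
Hence $\frac d{dt}H(\xi,Q(\xi))=Q(\xi)$ along $\dot\xi=X(\xi,Q(\xi))$. This gives a terminal manifold and proves assertion 1.

**A test for genericity.** Suppose that a property follows from the nonvanishing of any member of a family of polynomials in the Taylor coefficients of $\varphi$. Suppose also that every finite jet has an extension at which some member is nonzero. Then the property is generic.

Indeed, let $\Sigma_r$ be the common zero set of those members that involve only the $r$-jet. Choose a point in each irreducible component of $\Sigma_r$ and extend it as assumed. For sufficiently large $r'$, the set $\Sigma_{r'}$ meets the preimage of each component in a proper algebraic subset. Thus $\operatorname{codim}\Sigma_{r'}>\operatorname{codim}\Sigma_r$, unless $\Sigma_r$ is already empty.

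**At least one free variable.** For each $k$, the inequality
$$\dim\mathbb R[[\xi]]/(\mathcal J+\mathfrak m^{k+1})\le k\tag{8}$$
is a rank condition. By Lemma 6, it is expressed by the nonvanishing of one of certain polynomials in the Taylor coefficients of $\varphi$. If (8) holds, then $\mathfrak m^j\subseteq\mathcal J+\mathfrak m^{j+1}$ for some $j\le k$. Nakayama's lemma gives $\mathfrak m^k\subseteq\mathcal J$, so $|\xi|^{2k}\in\mathcal J$ and Theorem 7 applies. Conversely, (8) holds for large $k$ if $\mathcal J$ has finite codimension. It therefore suffices to prove the following.

**Proposition 9.** *If $\hat m\ge1$ and $\nu\ge1$, every finite jet has a polynomial extension for which $\mathcal J$ has finite codimension.*

*Proof.* We first show that some minor $\Delta$ is a nonzero polynomial. Choose invertible matrices with $U_1N^\top U_2=\operatorname{diag}(I_\nu,0)$. Take a constant matrix $M=[M_v,M_\eta]$ such that
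$$U_1M_\eta^\top U_2=\operatorname{diag}(-\Gamma,I),\qquad \Gamma=\operatorname{diag}(1,\dots,\nu),$$
and such that the first row of $M_v^\top U_2$ is $(1,\dots,1,0,\dots,0)$, with $\nu$ ones. Write $U_2^{-1}b_j=(b_j^1,b_j^2)$. A vector in the kernel of (6) satisfies
$$b^1_{j+1}=\Gamma b^1_j,\qquad b_j^2=0,\qquad (1,\dots,1)\,b_j^1=0,\qquad j=0,\dots,\nu .$$
By the Vandermonde determinant, it is zero. This gives the required minor.

Given an $r$-jet, extend it as in Lemma 6(b), and write $X=X_{\hat Z}$. The additional term in that lemma changes $Y_{\hat Z}$ to $Y_{\hat Z}+Y_1$. Let $Y_1$ range over the space $\mathcal Y$ of complex polynomial matrices with terms of degrees $r,\dots,r_1$. By Hermite interpolation, $r_1$ can be fixed so large that the $\nu$-jets of $Y_1$ at any $\hat n+1$ distinct nonzero points of $\mathbb C^{\hat n}$ can be prescribed arbitrarily. At points where $X\ne0$, the same is then true of $Y_1,\partial Y_1,\dots,\partial^\nu Y_1$.

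Consider the constructible set
$$\mathcal B=\bigl\{(\xi,Y_1)\in\mathbb C^{\hat n}\times\mathcal Y\ \big|\ X(\xi)\ne0,\ \ \partial^j\Delta[Y_{\hat Z}+Y_1](\xi)=0\text{ for all }j\bigr\}.$$
Fix $\xi$ with $X(\xi)\neq0$, and choose $\hat n+1$ distinct points on the local complex integral curve of $X$ through $\xi$. If $(\xi,Y_1)\in\mathcal B$, then $\Delta$ vanishes along this curve, and hence at the chosen points. These are $\hat n+1$ nontrivial polynomial conditions on independent groups of coordinates of $Y_1$.

The fibres of $\mathcal B$ over $\xi$ therefore have codimension at least $\hat n+1$. Hence $\dim\mathcal B<\dim\mathcal Y$, and some real $Y_1$ lies outside the projection of $\mathcal B$. For this choice, all common complex zeros of the $\partial^j\Delta$ are zeros of $X$. The origin is isolated among the latter because $\hat A$ is invertible. By the Nullstellensatz, $\mathcal J$ has finite codimension. ∎

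**A scalar state and no free variable.** Let $\hat n=1$ and $\hat m=0$. We use the following theorem of Kuznetsov (1972) and Malgrange (1974). *If $\Phi$ is smooth, then every formal power series solution of $\xi^jF'=\Phi(\xi,F)$ is the Taylor series of a smooth local solution.*

Choose an invertible $U=\binom{U_1}{U_2}$ such that $U_1N$ has full row rank $\nu$ and $U_2N=0$. The algebraic equations are $c:=U_2(\eta+h)=0$. Write $X=\hat A\xi+g$. A smooth $H$ with $H(0)=0$ solves (3) if
$$X\,\mathcal A\,H'=\binom{U_1(H+h)}{-c_\xi X},\qquad \mathcal A:=\binom{U_1N}{c_\eta},\tag{9}$$
with all coefficients evaluated at $(\xi,H)$. Indeed, the second row makes $c(\xi,H(\xi))$ constant, and its value at the origin is zero. The series $\hat H$ solves (9) formally.

Suppose that $X\det\mathcal A$, evaluated along $\hat H$, has finite order $k$. Substitute $H=H^{[k]}+\xi^{k+1}F$, where $H^{[k]}$ is the $k$-jet of $\hat H$. Then $X\det\mathcal A$ equals $\xi^k$ times a nonvanishing smooth function of $(\xi,F)$. Multiplication by the adjugate of $\mathcal A$ turns (9) into $\xi^{2k+1}F'=\Phi(\xi,F)$. The cited theorem gives a smooth terminal manifold.

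To apply the test for genericity, use Lemma 6(b) with $Y_1=\lambda\xi^rC$. Choose the constant matrix $C$ so that $\binom{U_1N}{U_2C}$ is invertible. Then $\det\mathcal A$ is a polynomial in $\lambda$ whose leading coefficient is a nonzero multiple of $\xi^{r(n_N-\nu)}$. For some $\lambda$, it therefore has finite order in $\xi$. This completes the existence part of assertion 2.

### 3.3 Proof of Theorem 4: obstructions

Two hidden states can form a fast oscillator that passes from stability to instability. The next lemma shows that a very small kick during this passage is incompatible with boundedness.

**Lemma 10.** *Let $\Lambda(t)\in\mathbb R^{\nu\times\nu}$ be smooth near $t=0$. Suppose that it has a pair of simple nonreal eigenvalues with real part $\mu(t)$, where $\mu(0)=0<\dot\mu(0)$, and that all other eigenvalues of $\Lambda(0)$ equal $-1$. Let $e\ne0$ belong to the invariant plane of this pair at $t=0$.*

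*For sufficiently small $t_0>0$, there is no uniformly bounded sequence of solutions on $[-t_0,t_0]$ of*
$$\varepsilon_k\dot b=(\Lambda(t)+R_k(t))b+\psi_k(t)e,$$
*where $0<\varepsilon_k\to0$, $\sup_t\|R_k(t)\|\to0$, and $\psi_k\ge0$ is supported in $[-\varepsilon_k^2,\varepsilon_k^2]$ with $\int\psi_k\,dt\ge\varepsilon_k^4\exp(-\varepsilon_k^{-1/2})$.*

*Proof.* We omit the index $k$. A smooth change of basis makes $\Lambda$ block diagonal. We can arrange that the first block is $\mu I$ plus a skew-symmetric matrix and that the second has symmetric part at most $-\frac12I$. The derivative of the change of basis only contributes $O(\varepsilon)$ to $R$. Write $b=(b_1,b_2)$ in this basis. Choose $t_0$ so that $|\mu|\le\frac14$ and $t\mu(t)>0$ for $0<|t|\le t_0$.

On $[-t_0,-\varepsilon^2]$ we have
$$\varepsilon\tfrac d{dt}|b|^2\le(2\mu+o(1))|b|^2 .$$
Hence $|b(-\varepsilon^2)|\le\exp(-c/\varepsilon)$ for some $c>0$ and all large $k$.

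On $[-\varepsilon^2,\varepsilon^2]$, the transition matrices are $I+O(\varepsilon)$. Therefore
$$b(\varepsilon^2)=\varepsilon^{-1}\Bigl(\int\psi\,dt\Bigr)(e+o(1)).$$
Since $e$ lies in the first block, $Q:=|b_1|^2-|b_2|^2$ satisfies $Q(\varepsilon^2)\ge\exp(-3\varepsilon^{-1/2})$.

On $[\varepsilon^2,t_0]$,
$$\varepsilon\dot Q\ge2\mu|b_1|^2+|b_2|^2-o(1)|b|^2\ge(2\mu-o(1))Q .$$
Thus $Q(t_0)\ge\exp(c'/\varepsilon-3\varepsilon^{-1/2})$ for some $c'>0$. This contradicts boundedness. ∎

**The oscillator.** Let $\nu\ge2$ and put $N$ in Jordan form. The equations for $\eta$ become
$$\dot\eta_{i,j-1}=\eta_{i,j}+h_{i,j}\quad(1\le j\le\kappa_i),\qquad 0=\eta_{i,0}+h_{i,0},$$
where $\kappa_1\ge\kappa_2\ge\cdots\ge0$ and $\sum_i\kappa_i=\nu$. We define a map $h^{\alpha,\beta}(\eta)$ that is linear in $\eta$, polynomial in two parameters $\alpha,\beta$, and nonzero only in the algebraic rows. Write $\gamma=\beta/\alpha$.

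If $\kappa_1\ge2$, the algebraic rows are to read $\sum_jq_{ij}\alpha^j\eta_{i,j}=0$, where
$$\sum_jq_{1j}s^j=(1-2\gamma s+s^2)(1+s)^{\kappa_1-2},\qquad \sum_jq_{ij}s^j=(1+s)^{\kappa_i}\quad(i\ge2).$$
If $\kappa_1=\kappa_2=1$, use instead
$$0=\eta_{1,0}-2\beta\eta_{1,1}+\alpha\eta_{2,1},\qquad 0=\eta_{2,0}-\alpha\eta_{1,1}$$
for the first two chains, and treat the others as before. In both cases $h^{0,0}=0$.

For a scale $\varepsilon>0$, put $b_{i,j}=\varepsilon^j\eta_{i,j}$. If $\alpha>0$, the algebraic rows determine the variables $b_{i,\kappa_i}$. The remaining variables form a vector $b\in\mathbb R^\nu$ with
$$\varepsilon\dot b=\Lambda(\alpha/\varepsilon,\gamma)\,b .$$
For $|\gamma|<1$, the eigenvalues of this matrix are the simple pair $(\varepsilon/\alpha)(\gamma\pm i\sqrt{1-\gamma^2})$ and, if $\nu>2$, the number $-\varepsilon/\alpha$. Fix $e\ne0$ in the invariant plane of the pair for $\Lambda(1,0)$.

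**The kicks.** Let $\varrho_k=4^{-k}$. In both constructions below, we choose points $\xi^k$ with $\xi^k/\varrho_k\to\xi_*$, $|\xi_*|=1$, and scales $\varepsilon_k\le\varrho_k^2$ for large $k$. Let $\chi\ge0$ be a cutoff supported in the unit ball and equal to one near zero. Define
$$\psi(\xi)=\sum_{k\ge k_0}\exp(-\varepsilon_k^{-1/2})\,\chi\Bigl(\frac{\xi-\xi^k}{\varrho_k\varepsilon_k^3}\Bigr)e^k .$$
Here $e^k$ has the entry $\varepsilon_k^{-j}e_{i,j-1}$ in row $(i,j)$ for $j\ge1$, and zero in the algebraic rows. For large $k_0$, the supports are disjoint, and $\psi$ is smooth and flat.

Suppose that a terminal manifold exists for a nonlinearity with $\psi$ added to $h$. Its trajectory through $\xi^k$ at time zero satisfies
$$\xi(t)=\varrho_k\bigl(e^{\hat At}\xi_*+o(1)\bigr)\quad\text{in }C^1[-t_0,t_0].$$
For small $t_0$, it stays within distance $\varrho_k/4$ of $\xi^k$, and $|\xi(t)-\xi^k|$ is comparable to $\varrho_k|t|$. It meets only the $k$th bump, which it crosses in a time comparable to $\varepsilon_k^3$. In the scaled variables, the forcing is therefore $\psi_k(t)e$, with $\psi_k$ as in Lemma 10.

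It remains to choose $\alpha(\xi)$ and $\beta(\xi)$ so that, along these trajectories,
$$\alpha/\varepsilon_k\to\alpha_0(t),\qquad \beta/\varepsilon_k\to\beta_0(t)\quad\text{uniformly},\tag{10}$$
with smooth limits satisfying $\alpha_0(0)=1$ and $\beta_0(0)=0<\dot\beta_0(0)$. Then $\Lambda(\alpha_0,\beta_0/\alpha_0)$ satisfies the hypotheses of Lemma 10, with $\mu=\beta_0/\alpha_0^2$.

**A flat counterexample.** Take any unit vector $\xi_*$, and set $\xi^k=\varrho_k\xi_*$ and $\varepsilon_k=\exp(-k^2)$. Choose a linear form $l$ with $l(\hat A\xi_*)=1$. On the ball of radius $\varrho_k/4$ around $\xi^k$, put
$$\alpha=\varepsilon_k,\qquad \beta=\varepsilon_k\,l(\xi-\xi^k)/\varrho_k .$$
Cut these functions off inside the disjoint balls of radius $\varrho_k/2$. The resulting functions are smooth and flat, and (10) holds.

Let $g=0$ and $h=h^{\alpha(\xi),\beta(\xi)}(\eta)+\psi(\xi)$. A terminal manifold would provide bounded solutions contradicting Lemma 10. This construction works for all $\hat n\ge1$ and $\hat m\ge0$, and completes assertion 2.

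**A jet that defeats every Taylor series.** Let $\hat m=0$, $\hat n\ge2$ and $\varepsilon_k=\varrho_k^2$.

If $\hat A$ is not a multiple of the identity, choose a unit vector $\xi_*$ that is not an eigenvector. Choose linear forms with $l_1(\xi_*)=1$, $l_2(\xi_*)=0$ and $l_2(\hat A\xi_*)=1$, and put
$$\alpha=l_1^2,\qquad \beta=l_1l_2,\qquad \xi^k=\varrho_k\xi_* .$$
If $\hat A=-\lambda I$, put
$$\alpha=\xi_1^2,\qquad \beta=\xi_2-\xi_1^2,\qquad \xi^k=(\varrho_k,\varrho_k^2,0,\dots,0).$$
In both cases, (10) holds along $e^{\hat At}\xi^k$. In the second case, $\beta_0(t)=e^{-\lambda t}-e^{-2\lambda t}$.

The polynomial $\varphi_0=(0,h^{\alpha(\xi),\beta(\xi)}(\eta))$ has degree at most $r:=2\nu+1$. Take any formal series with $r$-jet $\varphi_0$. By Borel's lemma and Lemma 6(a), it is the Taylor series of a nonlinearity $(g,h)$ that has a smooth terminal manifold $Z^0$.

The nonlinearity $(g,h+\psi)$ has the same Taylor series. Suppose that it has a terminal manifold $Z$. Since $g=O(|w|^{r+1})$, its trajectory through $\xi^k$ is $e^{\hat At}\xi^k+O(\varrho_k^{r+1})$, so (10) remains valid. Along this trajectory, $a=Z(\xi)-Z^0(\xi)$ satisfies
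$$\tfrac d{dt}(Na)=a+h(\xi,Z)-h(\xi,Z^0)-N(Z^0)'\bigl(g(\xi,Z)-g(\xi,Z^0)\bigr)+\psi(\xi).$$
By the mean value theorem, this is
$$\tfrac d{dt}(Na)=a+h^{\alpha,\beta}(a)+\tilde R_k(t)a+\psi(\xi),\qquad \|\tilde R_k\|=O(\varrho_k^r)=o(\varepsilon_k^\nu).$$
Scaling $b_{i,j}=\varepsilon_k^ja_{i,j}$ magnifies $\tilde R_k$ by at most a constant times $\varepsilon_k^{-\nu}$. The algebraic rows thus still determine the variables $b_{i,\kappa_i}$, and the remaining variables give bounded solutions contradicting Lemma 10. This proves assertion 3 and completes the proof of Theorem 4. ∎

## 4 MPC: convergence to the origin

Since $S>0$, the infinite-horizon problem for the linearization has the value $\xi^\top\hat P\xi$. Here $\hat P>0$ is the stabilizing Riccati solution of the ODE problem obtained by setting $\eta=0$. In this section, the linear feedback absorbed in (2) is the optimal one. We identify $Ex$ with $(\xi,N\eta)$.

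**Theorem 11.** *Let Assumption 1 hold, let $S$ and $\mathbb W$ be as in Section 2.2, and suppose that $Z$ defines a terminal manifold. For $\varepsilon\in(0,1)$ and sufficiently small $\rho>0$, put*
$$\mathbb X_{\rm f}=\{(\xi,N_1Z(\xi))\mid\xi^\top\hat P\xi\le\rho\},\qquad V_{\rm f}=(1+\varepsilon)\,\xi^\top\hat P\xi .$$
*Then the following hold for all $0<\delta<T$.*

1. *If Step 2 of the algorithm is feasible for $k=0$, it is feasible for all $k$. The closed-loop solution is admissible, $(Ex)(t)\to0$, and*
$$\int_0^\infty w^\top Sw\,dt\le J_0,\qquad \sup_{t\ge0}|(Ex)(t)|^2\le CJ_0,$$
*where $C$ is independent of the initial value.*
2. *Every initial value in $\mathbb X_{\rm f}$ is feasible, with $J_0\le(1+\varepsilon)\xi(0)^\top\hat P\xi(0)$. Every admissible solution on $[0,\infty)$ with $\xi(0)^\top\hat P\xi(0)\le\rho$ costs at least $(1-\varepsilon)\xi(0)^\top\hat P\xi(0)$.*
3. *If $Z$ is provided by Theorem 7, the feasible initial values contain a neighbourhood, in $\operatorname{im}E$, of a dense subset of $\mathbb X_{\rm f}$.*

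*Proof.* On the subspace $z=0$, the Riccati equation gives $2\xi^\top\hat P\hat A\xi=-w^\top Sw$. Since $Z(\xi)=o(|\xi|)$, trajectories on the manifold satisfy
$$\tfrac d{dt}V_{\rm f}=-(1+\varepsilon)w^\top Sw+o(|\xi|^2)\le-w^\top Sw$$
for small $\rho$. They remain in $\mathbb X_{\rm f}$ and in the interior of $\mathbb W$. This proves the upper bound in assertion 2. It also shows that each candidate is feasible and that
$$J_{k+1}\le J_k-\int_{k\delta}^{(k+1)\delta}w^\top Sw\,dt .$$
Summation bounds the closed-loop cost. On $\mathbb W$, both $|Ex|$ and $|\frac d{dt}(Ex)|$ are bounded by a multiple of $|w|$. Hence $Ex$ and its derivative are square integrable, and
$$|(Ex)(t)|^2\le C'\int_t^\infty|w|^2\,ds .$$
Assertion 1 follows.

If the lower bound in assertion 2 failed for arbitrarily small $\rho$, there would be admissible solutions $w_j$ violating it with $0\ne\xi_j(0)\to0$. Pass to a subsequence such that $w_j/|\xi_j(0)|$ converges weakly in $L^2$ and $\xi_j(0)/|\xi_j(0)|$ converges to a unit vector $\xi_*$. Since $|\varphi(w)|\le C''|w|^2$ on $\mathbb W$, the scaled nonlinear terms tend to zero in $L^1$. The limit therefore solves the linearization with initial state $\xi_*$. By weak lower semicontinuity, its cost is at most $(1-\varepsilon)\xi_*^\top\hat P\xi_*$, a contradiction.

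For assertion 3, the points where some $\Delta_i[Y_Z]$ is nonzero are dense near the origin. Otherwise all $\partial^j\Delta_i$ would vanish on open sets arbitrarily close to it, contrary to the hypothesis of Theorem 7. Fix such a point with $\xi^\top\hat P\xi<\rho$, and follow its trajectory for a short time $t_1<T$.

Put $b_0=\dots=b_{\nu-1}=0$ in (6). Injectivity shows that no nonzero $b\in\ker N^\top$ satisfies $M^\top b\in\operatorname{im}N_1^\top$. Hence the algebraic equations of (2) have a surjective derivative along $\ker N_1$. Near the chosen trajectory, the DAE is thus an ODE control system with state $(\xi,N\eta)$ and $\hat m$ inputs.

For a solution $(\tilde\xi,\tilde z)$ of its variational equation, $a=\tilde z-Z'\tilde\xi$ satisfies $L_Za=0$. Conversely, every such $a$ arises in this way. Any value of $N_1a(t_1)$ can be reached from zero. To see this, take a local solution with that value and cut it off to obtain $\bar a$, which vanishes near $t=0$ and solves the equation near $t_1$. With the differential right inverse $\Psi$ given by Cramer's rule, the function $\bar a-\Psi L_Z\bar a$ is the required solution.

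By the implicit function theorem, every nearby initial state can now be steered to $N\eta(t_1)=N_1Z(\xi(t_1))$. From there, follow the terminal manifold until time $T$. ∎

Theorem 11 does not assert that every consistent initial value near the origin is feasible. In particular, the hidden components cannot in general be prescribed arbitrarily.

## 5 Example

We add one real free variable $v$ to (4), entering only through a quadratic term:
$$\dot\xi=(-1+i)\xi,\qquad \dot y=p,\qquad 0=y+i\xi_1p-|\xi|^2-\xi v .$$
The linearization has no influence from $v$ at all. The Jacobian of the algebraic equation with respect to $(p,v)$ has rank two for $\xi_1\ne0$, rank one for $\xi_1=0\ne\xi_2$, and rank zero at the origin. Every nonzero trajectory crosses the line $\xi_1=0$ infinitely often, so no constant rank reduction applies along it. By Section 2.1, the linear feedback $v=0$ admits no terminal manifold.

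Let $\partial$ denote differentiation along $\dot\xi=(-1+i)\xi$. Set $y=\xi(\sigma_1+i\sigma_2)$ and $p=\partial y$. After division by $\xi$, the imaginary and real parts of the algebraic equation read
$$(1-\xi_1)\sigma_2+\xi_1(\partial\sigma_1-\sigma_1)+\xi_2=0,\qquad v=(1-\xi_1)\sigma_1+\xi_1(\sigma_2-\partial\sigma_2)-\xi_1 .$$
Choosing $\sigma_1=\xi_1$ gives
$$\sigma_2=-\xi_2+\frac{2\xi_1^2}{1-\xi_1},\qquad v=\xi_1(\sigma_2-\partial\sigma_2-\xi_1)=-2\xi_1\xi_2+O(|\xi|^3).$$
All of $v,y,p$ vanish to second order, so they define a terminal manifold.

The computation shows the mechanism behind Theorem 7. With the free variable, the invariance equation is solved without any integration, at the price of a division that is singular only at the equilibrium.

## 6 Conclusions and open problem

For smooth DAEs of the form (1) with a stabilizable linearization and no redundant equations, three Kronecker invariants determine whether the linear terminal subspace persists always, generically but not always, or not even generically. Whenever it persists for the optimal linear feedback, the Riccati solution of the linearization supplies a terminal cost for MPC. The results are local, and the general existence proof is not a numerical method.

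The counterexample in assertion 2 of Theorem 4 is flat, whereas (4) shows that polynomial nonlinearities can fail when there is no free variable. We have not determined which linearizations admit a terminal manifold for every *analytic* nonlinearity.
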